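# On the Power and the Cost of Chain-of-Thought Reasoning in Constant-Precision Transformer Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

With chain-of-thought (CoT) reasoning and growing precision, transformer language models (LMs) generate the same distributions as probabilistic Turing machines. At constant precision they are known to generate all regular LMs. We determine whether the converse holds in the model of Nowak et al. (2024), which has hard attention, sparsemax outputs and no prompt. Constant precision here means that all activations lie in a fixed finite set. The converse holds exactly when the positional encoding is ultimately periodic. With one fixed nine-valued encoding, which lists the binary multiplication table, constant precision yields *every* probabilistic Turing machine distribution.

The cost appears in the length of the CoT. Under any encoding, a constant-precision model that generates only well-nested bracket strings needs more than $2^{n^\gamma}$ tokens for almost every such string of length $n$, where $\gamma>0$ depends on the model. Logarithmic precision needs $O(n)$ tokens. The form of the bound is optimal: for every $\gamma>0$, some constant-precision model with a suitable computable encoding generates the standard distribution on these strings exactly and, with high probability, within $2^{n^\gamma}$ tokens.

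## 1 Introduction

CoT reasoning lets an LM emit intermediate tokens that are left out of its answer (Wei et al., 2022). Most theoretical accounts ask which languages this allows a transformer to decide (Pérez et al., 2021; Merrill and Sabharwal, 2024). Nowak et al. (2024) ask which *distributions* it allows the model to generate. They show that CoT-augmented recurrent networks correspond to probabilistic finite-state automata (PFSAs) at constant precision, and to probabilistic Turing machines (PTMs) at unbounded precision.

For transformers, their picture lacks one direction. Unbounded-precision transformers correspond to PTMs, and constant-precision transformers simulate PFSAs, but no matching limit on constant precision is given. Either of these two theorems might therefore be improvable. Constant precision might give exactly the regular LMs, or the growing precision in the PTM simulation might be unnecessary.

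We show that the positional encoding decides which improvement holds (Table 1). Requiring every activation to come from a fixed finite set, we obtain exactly the regular LMs if and only if the encoding is ultimately periodic. A single elementary encoding, independent of the simulated machine, gives all PTM distributions. The model in this construction has bounded memory, so it stores its random choices in the *time* at which it starts to write.

We then ask how many tokens this way of computing requires. Our main technical result is a stretched-exponential lower bound for the Dyck LM, a one-counter distribution over well-nested brackets. The bound is unconditional and allows arbitrary, even uncomputable, finite-valued encodings. A version of it holds for approximate sampling. A matching construction shows that the exponent must depend on the model.

| Positional encoding | Constant-precision transformers with CoT | Result |
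|---|---|---|
| Ultimately periodic | Exactly the regular LMs | Thm. 1 |
| Not ultimately periodic | Some non-regular LM | Thm. 1 |
| Multiplication table | Exactly the PTM LMs | Thm. 2 |
| Arbitrary | The Dyck LM needs $2^{n^\gamma}$ tokens for some $\gamma>0$ | Thm. 3, Cor. 1 |
| Computable, chosen for $\gamma>0$ | $2^{n^\gamma}$ tokens suffice for it with high probability | Thm. 4 |

*Table 1: Summary of the results. All encodings take finitely many values.*

## 2 Preliminaries

We follow the definitions of Nowak et al. (2024). All transformer arithmetic is exact and rational.

### 2.1 Language Models and CoT Reasoning

A **language model** over an alphabet $\Sigma$ is a function $p:\Sigma^*\to[0,1]$ of total mass at most 1. It is **regular** if a rationally weighted PFSA generates it. It is a **PTM LM** if $p(y)$ is the probability that some fixed PTM halts with output $y$. We write $\Sigma_\varepsilon=\Sigma\cup\{\varepsilon\}$.

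Let $p$ be an LM over a token alphabet $\Delta$. Let $\phi:\Delta^*\to\Sigma^*$ be a **regular function**, that is, a partial function computed by a finite-state transducer. The **CoT-augmented LM** is
$$p^\phi(y)=\sum_{x:\ \phi(x)=y}p(x).$$
We call $x$ a **trace** of $y$ if $\phi(x)=y$ and $p(x)>0$.

### 2.2 Transformer Language Models

A transformer has fixed numbers of layers, heads and dimensions. Position 1 holds the token BOS. The input vector at position $t$ concatenates a token embedding with the **positional encoding** $\pi_t$.

Each head uses causal **hard attention**: it averages the values at those positions $j\le t$ whose keys score highest against the query at $t$. Queries, keys and values are position-wise functions of the layer's input. The layer's output at $t$ is a function of its input and its head outputs at $t$. The distribution of the next token in $\Delta\cup\{\text{EOS}\}$ is $\mathrm{sparsemax}(\mathbf E\,F(\mathbf z_t))$, where $\mathbf z_t$ is the last layer's output and $F$ is a position-wise map. Sparsemax is the identity on probability vectors.

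### 2.3 Numerical Precision

**Definition 1.** A transformer has **constant precision** if one finite set, of size $K$, contains all its input vectors, head outputs and layer outputs on all token strings.

In particular, $\pi$ takes finitely many values. The formal definition of Nowak et al. constrains only the final representation, but they count internal values when classifying their constructions. Definition 1 makes that convention explicit. Their PFSA construction satisfies it, and their PTM construction does not.

## 3 Constant Precision and Clocked Automata

We compare constant-precision transformers with finite automata whose transitions change over time.

**Definition 2.** A **clocked automaton** $\mathcal A$ has a finite state set $Q$ and an initial state. For every step $t$ and state $q$, it assigns a nonnegative weight to stopping and to each **move** $(a,q')\in\Sigma_\varepsilon\times Q$. A **run** of **duration** $\tau$ consists of $\tau$ moves followed by a stop. Its weight is the product of their weights, and its yield is the concatenation of the emitted symbols. The total weight of all runs must be at most 1.

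We write $\mathcal A_{\le T}(y)$ for the total weight of runs with yield $y$ and duration at most $T$. The dependence of the weights on $t$ is unrestricted.

The **tail** of a token prefix $u$, counted with its BOS, is the sequence $\pi_{|u|+1},\pi_{|u|+2},\dots$. Write $u\equiv u'$ if the tails agree and, for every $z\in\Delta^*$, the next-token distributions after $uz$ and $u'z$ agree.

**Lemma 1.** In a constant-precision transformer, the prefixes with any given tail fall into at most $M$ classes of $\equiv$. The number $M$ depends only on $K$ and the numbers of layers and heads.

*Proof intuition.* Averaging maintains unbounded counts. However, a head with finitely many outputs confines these counts to finitely many lines, which leaves only boundedly many behaviors. See App. C.

**Lemma 2.** For every CoT-augmented constant-precision transformer LM, there are an $N$-state clocked automaton $\mathcal A$ and an integer $c\ge1$ such that, for all $y$ and $T$,
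$$\mathcal A_{\le c(T+1)}(y)=\sum_{x:\ \phi(x)=y,\ |x|\le T}p(x).$$
Both $N$ and $c$ depend only on $M$ and $\phi$.

For the other direction, call a clocked automaton **$\pi$-driven** if its weights at step $t$ in state $q$ form a rational probability distribution that depends only on $(q,\pi_t)$.

**Lemma 3.** Let $\pi$ be finite-valued. Every $\pi$-driven automaton is simulated exactly, with one token per move, by a one-layer CoT-augmented constant-precision transformer with encoding $\pi$.

*Proofs.* See App. C.

## 4 Constant Precision and Representational Capacity

For a finite-valued $\pi$, let $\mathcal C(\pi)$ be the class of CoT-augmented constant-precision transformer LMs with encoding $\pi$, over all output alphabets.

### 4.1 Transformer LMs and Regular LMs

**Theorem 1.** $\mathcal C(\pi)$ equals the class of regular LMs if and only if $\pi$ is ultimately periodic.

*Proof intuition.* An ultimately periodic encoding has finitely many tails, so Lemma 1 yields a finite automaton. Any other encoding can be copied to the output. See App. D.

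The ultimately periodic case includes transformers with no positional encoding.

### 4.2 Transformer LMs and PTMs

Write $a_i$ for bit $i$ of an integer $a$, starting from the least significant bit.

**Definition 3.** For $0\le a,b<2^m$, the **record** $(m,a,b)$ consists of the columns $(a_i,b_i,(ab)_i)$ for $i=0,\dots,m-1$, followed by $\#$. The **multiplication table** $\pi^\times$ concatenates all records with $m\ge1$ in lexicographic order of $(m,a,b)$. Its nine symbols are encoded as one-hot vectors.

**Theorem 2.** $\mathcal C(\pi^\times)$ is exactly the class of PTM LMs.

*Proof intuition.* When $b$ is a power of two, a record aligns $a$ with a shifted copy of itself. This lets a finite automaton recognize the records that describe the computation of a given Turing machine, and read instructions from them. The instructions offer each output string repeatedly, with probabilities that add up to its target probability. See App. D.

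## 5 Constant Precision and CoT Length

Write $+$ and $-$ for opening and closing brackets. The **height** of a word is its number of $+$ symbols minus its number of $-$ symbols. A word is **balanced** if its height is 0. It is a **Dyck word** if, in addition, no prefix has negative height.

Let $D_n$ be the set of Dyck words of even length $n$. The **Dyck LM** assigns each Dyck word probability $p_D(y)=2^{-|y|-1}$. It is generated by the grammar $S\to{+}S{-}S\mid\varepsilon$ with equally likely rules.

A PTM generates $p_D$ in $|y|+1$ steps by keeping the height in its head position. The simulation of Nowak et al. (2024, §4.2.2) therefore uses $O(n)$ tokens and $O(\log n)$ bits of precision.

### 5.1 A Lower Bound

**Theorem 3.** Fix integers $N,s\ge1$ and $0<\gamma<1/(sN)$. There is a $\kappa>0$ such that, for all large even $n$ and $T=\lfloor2^{n^\gamma}\rfloor$, every $N$-state clocked automaton $\mathcal A$ over $\{+,-\}$ has the following properties.

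**(a)** If all its strings of positive weight are balanced, then $\mathcal A_{\le T}(y)>0$ for at most $e^{-n^\kappa}|D_n|$ words $y\in D_n$.

**(b)** Without that assumption,
$$\sum_{y\in D_n}\min\Big(\mathcal A_{\le T}(y),\frac1{|D_n|}\Big)\le\frac1{s+1}+e^{-n^\kappa}.$$

*Proof intuition.* Unroll the automaton in time and choose a reference path whose height oscillates as little as possible. Any other path with the same endpoints either follows its height closely or makes a large excursion while avoiding it. A random walk is exponentially unlikely to follow a prescribed curve. An excursion has one state fewer available, which permits an induction at a smaller scale. See App. E.

**Corollary 1.** Suppose a CoT-augmented constant-precision transformer LM is supported on Dyck words. There is a $\gamma>0$ such that only an $e^{-n^{\Omega(1)}}$ fraction of $D_n$ has a trace of length at most $2^{n^\gamma}$.

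*Proof.* Take $N$ and $c$ from Lemma 2 and choose $0<\gamma<\gamma'<1/N$. For large $n$ we have $c(2^{n^\gamma}+1)\le2^{n^{\gamma'}}$. Apply Theorem 3(a) with $s=1$ and exponent $\gamma'$. ∎

Part (b) gives an approximate version in the same way. Fix $K$, the numbers of layers and heads, $\phi$, and $\delta>0$. For some $\gamma>0$ and all large even $n$, no such transformer samples the uniform distribution on $D_n$ to total variation distance $1-\delta$ within $2^{n^\gamma}$ tokens. This holds even if its weights and encoding are chosen for $n$.

### 5.2 A Matching Construction

**Theorem 4.** For every $d\ge1$, there are a computable finite-valued $\pi$ and a $\pi$-driven automaton $\mathcal A$ with $2d+3$ states that generates $p_D$ exactly. Moreover, for some $T_n=2^{O(n^{1/d}\log n)}$, all large even $n$ and every $y\in D_n$,
$$\mathcal A_{\le T_n}(y)\ge(1-2^{-n})\,p_D(y).$$

*Proof intuition.* Split a word into about $n^{1/d}$ pieces. The clock lists every possible tuple of heights at their boundaries, and the automaton selects one tuple and fills in the pieces recursively. Rounding deficits are made up later. See App. E.

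By Lemma 3, a constant-precision transformer achieves the same bound. Hence no single $\gamma>0$ works for all models in Corollary 1. For clocked automata with an odd number $N\ge5$ of states, the best exponent lies between $1/N$ and $2/(N-3)$.

## 6 Conclusion

In the model studied here, constant-precision transformers with CoT range from regular to probabilistically Turing complete, depending on the positional encoding. With a suitable encoding, growing precision adds no new distributions. It does save time: on the Dyck LM, it reduces the number of tokens from stretched-exponential to linear.

## Limitations

The results concern generation without a prompt. Definition 1 does not cover models that compute exact averages with infinitely many possible values and round them afterwards, since such models can count. The encodings in Theorems 2 and 4 are not used in practice, and the one in Theorem 4 depends on $d$. The bound on $N$ in Lemma 2 is large, so Corollary 1 is only an asymptotic statement. A factor of about two remains between the exponents in Theorems 3 and 4. We make no claims about learning.

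## Ethics Statement

This is a mathematical study involving no data, participants or deployed systems.

## A Discussion

Theorem 2 separates generating a distribution from computing on an input. By Lemma 1, a constant-precision transformer retains only boundedly many bits about a prompt of a given length. As a generator, it is nevertheless universal, because it can wait until the encoding describes a string it wants to produce. The construction does not even use attention. Equivalence with PTMs therefore says little about an architecture's memory unless it comes with a bound on CoT length.

## B Related Work

**Turing completeness at low precision.** Li et al. (2024) use constant precision with growing width and problem-specific positional encodings. The idea of reading instructions from the encoding appears there. Li and Wang (2025) use a constant-size model whose context window grows with the simulated space. Brösamle and Eckstein (2026) use ternary activations with growing depth and width. Qiao et al. (2026) show that one finite-precision transformer is not Turing complete on unbounded inputs, which is consistent with Theorem 2 for the reason given in App. A. Finite-state descriptions of other transformer models are given by Yang et al. (2024), who also treat finite-valued encodings, and by Li and Cotterell (2025).

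**Universal sequences.** It is known in the theory of transducer degrees, initiated by Endrullis et al. (2011), that one computable sequence can be transduced into all others. Lemma 4 shows that the multiplication table is such a sequence. It uses the computation-history technique of Hartmanis (1967).

**Lower bounds.** Amiri et al. (2025) and Tomlinson et al. (2026) prove linear CoT lower bounds, and Le et al. (2026) prove a hierarchy theorem. These results concern computing answers from inputs.

An unrolled clocked automaton is a monotone noncommutative branching program of constant width. Arvind et al. (2009) prove width hierarchies for monotone circuits, and our induction borrows their step of deleting one node per layer. They also derive, from a bound of Snir, an $n^{\Omega(\log n)}$ monotone formula bound for the balanced strings of one length. Dörfler and Rogovskyy (2026) prove a width hierarchy for monotone branching programs. An LM mixes all lengths, so in our setting a node need not determine how many symbols have been emitted. The reference-path argument of Lemmas 5 and 6 works with heights alone.

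## C Proofs: Clocked Automata

**Proof of Lemma 1.** Fix a tail. For prefixes with that tail, write $u\equiv_\ell u'$ if, for every $z\in\Delta^*$, the layer-$\ell$ vectors at the last positions of $uz$ and $u'z$ agree. At the input layer they agree automatically when $z\ne\varepsilon$, so $\equiv_0$ has at most $K$ classes.

Fix a class of $\equiv_\ell$, a head of layer $\ell+1$, and one of its at most $K$ queries $\mathbf q$. For $u$ in the class, let $\sigma(u)$ be the highest score of $\mathbf q$ against the keys of $u$. Let $\mathbf c(u)$ be the sum of the vectors $(\mathbf v_j;1)$ over the positions attaining that score, where $\mathbf v_j$ is the value at $j$. Split the class into at most $K$ parts according to $\sigma$, and fix one part.

Consider the continuations $z$ for which the last position of $uz$ has query $\mathbf q$. Neither this set nor the layer-$\ell$ vectors within $z$ depend on $u$. If a position in $z$ scores above $\sigma$, the head output is independent of $u$. For each remaining $z$, the output $\mathbf o$ is determined by
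$$\mathbf c(u)+\mathbf e(z)\in\operatorname{span}(\mathbf o;1),$$
where $\mathbf e(z)$ sums $(\mathbf v_j;1)$ over the positions in $z$ with score $\sigma$. There are at most $K$ such output lines.

If any $z$ remains, fix one, $z_0$, and split again according to the output on $z_0$. In each resulting part, all points $\mathbf c(u)$ lie on one affine line. There are two cases.

- If there are at most $K$ distinct points, split according to $\mathbf c(u)$.
- Otherwise, for each remaining $z$, two distinct points $\mathbf c(u)+\mathbf e(z)$ lie on the same output line. Since all these points are collinear, they all lie on that line, and the output is independent of $u$.

This gives at most $K^3$ parts. With $H$ heads, the common refinement over heads and queries has at most $K^{3HK}$ parts, each contained in a class of $\equiv_{\ell+1}$. Induction over the layers completes the proof, since the last layer determines the next-token distribution. ∎

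**Proof of Lemma 2.** A regular function that is undefined on $\varepsilon$ is computed by an unambiguous transducer with one initial state, in which every transition reads one symbol and writes a word (Berstel, 1979, Ch. IV). Take such a transducer for $x\,\text{EOS}\mapsto\phi(x)$. Let $c\ge1$ bound the lengths of the words it writes.

At each prefix length, number the classes of $\equiv$ by $1,\dots,M$, and use $M+1$ to indicate that EOS has been generated. The length and class of $u$ determine its next-token distribution and the class of each one-token extension.

A state of $\mathcal A$ consists of a class number, a transducer state and a pending word of length less than $c$. The automaton works in rounds of $c$ steps. At the start of a round, it chooses a token and a transducer transition reading it, with weight equal to the token's probability. During the round, it emits the transition's word, padded with $\varepsilon$. Weights of coinciding moves are added.

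After an EOS round, the automaton stops with weight 1 if the transducer state is final, and has no other continuation. It never stops otherwise. By unambiguity, each $x$ in the domain of $\phi$ contributes weight $p(x)$ exactly once, with yield $\phi(x)$ and duration $c(|x|+1)$. ∎

**Proof of Lemma 3.** Use one-hot tokens from $\Delta=\Sigma_\varepsilon\times Q$, let BOS represent the initial state, and let $\phi$ erase states. As in Nowak et al.'s PFSA construction, set the value and output maps to zero, so that the residual connections make the layer the identity.

Only finitely many input vectors occur. A rational ReLU network can interpolate any rational map on finitely many rational points. After padding the dimension, we can thus choose $F$ to output the one-hot encoding of $(q,\pi_t)$. Let the corresponding column of $\mathbf E$ be the automaton's distribution, with EOS for stopping. Sparsemax leaves it unchanged. ∎

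## D Proofs: Representational Capacity

### D.1 Regular Language Models

**Proof of Theorem 1.** Every regular LM belongs to $\mathcal C(\pi)$ by Lemma 3, using an automaton that ignores $\pi$.

Suppose $\pi$ is ultimately periodic. It has finitely many tails, so by Lemma 1 the right congruence $\equiv$ has finitely many classes. These form a deterministic PFSA for $p$. Its product with the transducer from the proof of Lemma 2 is a finite automaton for $p^\phi$ with nonnegative rational weights and total weight at most 1. Trimming, $\varepsilon$-removal and weight pushing (Mohri, 2009) turn it into a PFSA, with any missing mass sent to a state that never stops.

Suppose instead that $\pi$ is not ultimately periodic. Consider the automaton that at step $t$ either emits a symbol naming $\pi_t$ or stops, each with probability $1/2$. Its LM belongs to $\mathcal C(\pi)$ by Lemma 3, and its support is the set of prefixes of $\pi$. This set has infinitely many left quotients, because $\pi$ has infinitely many tails. Hence the LM is not regular. ∎

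### D.2 Probabilistic Turing Machine Language Models

**Lemma 4.** For every computable infinite sequence $\iota$ over a finite set, some deterministic finite-state transducer reads $\pi^\times$ and outputs $\iota$, writing at most one symbol per step.

*Proof.* Choose a deterministic, non-halting Turing machine with one initially blank right-infinite tape, which never writes a blank. Label some of its states so that the labels encountered at times $1,2,\dots$ spell $\iota$.

Let $w_s$ be the number of cells visited by time $s\ge1$. Write each configuration at times $0,\dots,s$ as a row of $w_s$ cells. A cell records its tape symbol, the state if the head is there, and a flag indicating the end of the row. Encode each cell with a fixed number $\ell$ of bits. The **history record** for $s$ has $m=\ell w_s(s+1)$ and $b=2^{\ell w_s}$, and the bits of $a$ are the concatenated rows. Its third track is its first track delayed by one row.

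A finite automaton can check the following properties of a record.

1. The length $m$ is a multiple of $\ell$, and $b=2^{\ell w}$ for some $w\ge1$.
2. The cells before the 1 of $b$ form the initial configuration, with only the last cell flagged.
3. From there on, the flags on tracks one and three agree, and the record ends with a flagged cell.
4. Each row after the first is the successor of the aligned row on track three, with the head staying inside the row.
5. The final cell is non-blank or holds the head.

Conditions 1–4 say that the record lists the configurations at times $0,\dots,s$ in rows of width $w$. Here $s\ge1$ because $b<2^m$. Condition 5 forces $w=w_s$. Thus exactly the history records pass.

Each history record occurs once. They occur in order of $s$, because $\ell w_s(s+1)$ is strictly increasing. At the $\#$ of a passing record, the transducer outputs the label, if any, of the state in the last row. ∎

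An **instruction** on a finite state set assigns two actions to every state, each a move or a stop, and a fair coin selects between them. A **program** is a computable infinite sequence of instructions on one state set. States that an instruction does not mention stay unchanged and emit nothing.

We use the following standard coin-flipping procedure (cf. Knuth and Yao, 1976). Let $\theta\in[0,1]$ be a multiple of $2^{-b}$. A **draw** from a state $q$ moves to the state $\mathsf{go}$ with probability $\theta$ and otherwise returns to $q$. For $\theta=1$ this is one instruction. For $\theta<1$ it takes $b+2$ instructions:

1. Move from $q$ to an auxiliary state $\mathsf{flip}$.
2. For $i=1,\dots,b$, leave $\mathsf{flip}$ with probability $1/2$. The destination is $\mathsf{go}$ if the $i$th binary digit of $\theta$ is 1, and $q$ otherwise.
3. Move from $\mathsf{flip}$ to $q$.

We write $\lfloor x\rfloor_b=2^{-b}\lfloor2^bx\rfloor$.

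**Proof of Theorem 2.** Since $\pi^\times$ is computable, every LM in $\mathcal C(\pi^\times)$ is a lower semicomputable semimeasure. Every such semimeasure is a PTM LM (Icard, 2020, Thm. 3; see also Nowak et al., 2024, §4.2.3).

Conversely, let $p$ be a PTM LM. Let $p_i(y)$ be the probability of halting with output $y$ within $i$ steps. These computable rationals increase to $p(y)$. Fix a computable list $y_1,y_2,\dots$ with $|y_i|\le i$ that contains every string infinitely often.

We build a program that starts in the state $\mathsf{wait}$. Between stages, let $\nu(y)$ be the probability that it has stopped with output $y$. With the remaining probability $\omega=1-\sum_y\nu(y)$, it is in $\mathsf{wait}$ and has emitted nothing. We maintain $\nu\le p_i$ at stage $i$.

Stage $i$ is the following **top-up**. Put $\delta=p_i(y_i)-\nu(y_i)$. Then $0\le\delta\le\omega$, since $\nu\le p_i$ and $p_i$ has mass at most 1. Draw from $\mathsf{wait}$ with probability $\lfloor\delta/\omega\rfloor_i$, or with probability 0 if $\omega=0$. In $\mathsf{go}$, emit $y_i$ and stop. Afterwards,
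$$p_i(y_i)-2^{-i}\le\nu(y_i)\le p_i(y_i).$$
Every string is treated infinitely often, so $\nu$ converges pointwise to $p$.

The program is a computable sequence over a finite set of instructions. Run the transducer of Lemma 4 alongside the program's state, executing each instruction when it is output and idling otherwise. This is a $\pi^\times$-driven automaton for $p$, and Lemma 3 applies. ∎

## E Proofs: CoT Length

### E.1 The Lower Bound

Let $W$ be an infinite uniformly random word over $\{+,-\}$. An **$A$-exit word** has height $\pm A$, while all its proper prefixes have height in $(-A,A)$. Let $W^A$ be the prefix of $W$ that is an $A$-exit word. We use three standard facts about simple random walk:
$$\mathbb E|W^A|=A^2,\qquad \Pr[|W^A|>n]\le2^{-\lfloor n/(2A^2)\rfloor},\qquad \Pr[|W^k|<m]\le2e^{-k^2/(2m)}.\tag{1}$$
The second follows by applying Markov's inequality to successive blocks of $2A^2$ steps. The third is the maximal Azuma–Hoeffding inequality.

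Every finite word parses uniquely from the left into $B$-exit words, called its **$B$-steps**, and a remainder with no $B$-exit prefix.

Fix integers $r_0=0,r_1,\dots,r_L$ with $|r_{t+1}-r_t|\le1$. A word **$a$-shadows** $r$ if it is spelled by the nonzero increments of an integer sequence $h_0=0,h_1,\dots,h_L$ satisfying $|h_{t+1}-h_t|\le1$ and $|h_t-r_t|\le a$ throughout. The pauses in $h$ may depend on the whole word.

**Lemma 5.** Let $a\ge1$ be an integer and $B=10a$. The probability that some prefix of $W$ with at least $m$ $B$-steps $a$-shadows $r$ is at most $(2/3)^m$.

*Proof.* Call $[iB-a,iB+a]$ zone $i$. List the zones visited by $r$, deleting immediate repetitions, as $\rho_0=0,\rho_1,\dots$. Consecutive entries differ by 1.

Suppose such a prefix exists, with witness $h$. Let its $j$th $B$-step end at time $t_j$ and height $g_jB$, where $t_0=g_0=0$. Then $r_{t_j}$ lies in zone $g_j$. For $t_{j-1}\le t\le t_j$,
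$$|r_t-g_{j-1}B|\le B+a<2B-a,$$
so $r$ meets only zone $g_{j-1}$ and its two neighbors. During this interval, it therefore makes some number $e_j\ge0$ of round trips to a neighboring zone and then moves to zone $g_j$. Consequently,
$$g_j=\rho_{(2e_1+1)+\dots+(2e_j+1)}.$$
Thus $(e_1,\dots,e_m)$ determines the signs of the first $m$ $B$-steps.

In each round trip, $|h_t-g_{j-1}B|$ reaches at least $8a$ and later falls to at most $2a$, before the $B$-step ends. Let $Z_j$ count such retreats in the $j$th $B$-step of $W$, so that $e_j\le Z_j$. A walk at $8a$ reaches $2a$ before $10a$ with probability $1/4$. Hence $\Pr[Z_j\ge e]=4^{-e}$.

The $B$-steps of $W$ are independent. By reflection symmetry, the sign of the $j$th is uniform and independent of $Z_j$. A union bound over $(e_1,\dots,e_m)$ gives
$$\sum_{e_1,\dots,e_m\ge0}\ \prod_{j=1}^m\tfrac12\,4^{-e_j}=(2/3)^m.\qquad∎$$

A **height graph** is a layered directed graph with an integer height at each node, in which every edge goes to the next layer and changes the height by at most 1. Its **width** is the size of its largest layer. The **label** of a path is the word formed by its nonzero height increments. Its **range** is its largest height minus its smallest. Paths may start and end anywhere.

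**Lemma 6.** Fix $N\ge1$ and $0<\gamma<1/N$. There is a $\kappa>0$ such that the following holds for all large $n$. In every height graph of width at most $N$ with at most $2^{n^\gamma}+1$ layers, at most an $e^{-n^\kappa}$ fraction of $\{+,-\}^n$ labels a path.

*Proof.* Choose $\gamma<\alpha<\beta<1/N$ and set
$$m=\lceil n^\alpha\rceil,\qquad k=\lceil n^{\beta/2}\rceil,\qquad A_j=(100k)^j,\qquad V=N(2^{n^\gamma}+1).$$
Call a word **slow** if, for each $1\le j\le N$, every substring that is an $A_j$-exit word has at least $m$ $(100A_{j-1})$-steps. Substrings of slow words are slow.

Let $\epsilon_j$ be the supremum of
$$\Pr[W^{A_j}\text{ is slow and labels a path in }G]$$
over height graphs $G$ of width at most $j$ with the allowed number of layers. Then $\epsilon_0=0$. We claim that, for $1\le j\le N$,
$$\epsilon_j\le V^2\big(A_j^2\,\epsilon_{j-1}+(2/3)^m\big).\tag{2}$$

*The reference path.* Fix $G$ of width at most $j$, and put $A=A_{j-1}$. For a path $P$, let $\mathrm{osc}(P)$ be the largest number of edge-disjoint subpaths of range at least $A+2$. Fix nodes $u,v$ joined by a path, and choose a $u$–$v$ path $R$ minimizing $\mathrm{osc}$. Let $G'$ consist of the layers from $u$ to $v$ with the nodes of $R$ deleted. It has width at most $j-1$. Neither $R$ nor $G'$ depends on $W$.

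Suppose $W^{A_j}$ is slow and labels a $u$–$v$ path $P$.

*Case 1: some subpath of $P$ inside $G'$ has range at least $A$.* Start from the earlier of a highest and a lowest node of that subpath, and stop when the height has first changed by $A$. The resulting label is a slow $A$-exit word. It begins just after position $i$ of $W$, for some $0\le i<|W^{A_j}|$.

The event $i<|W^{A_j}|$ depends only on the first $i$ letters, while the exit word starting after position $i$ depends only on later letters. This case therefore has probability at most
$$\sum_{i\ge0}\Pr[i<|W^{A_j}|]\,\epsilon_{j-1}=A_j^2\,\epsilon_{j-1}.$$

*Case 2: there is no such subpath.* Consider two consecutive common nodes of $P$ and $R$, and let $P'$ and $R'$ be the portions between them. The interior of $P'$ lies in $G'$, so $P'$ has range at most $A+1$ and $\mathrm{osc}(P')=0$. Writing $R=R_1R'R_2$, we have
$$\mathrm{osc}(R_1)+\mathrm{osc}(R')+\mathrm{osc}(R_2)\le\mathrm{osc}(R)\le\mathrm{osc}(R_1P'R_2)\le\mathrm{osc}(R_1)+\mathrm{osc}(R_2)+2.$$
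The middle inequality is the minimality of $R$. The last holds because each of the two junctions is interior to at most one member of an edge-disjoint family.

Hence $\mathrm{osc}(R')\le2$. Since heights change by at most 1, the range of $R'$ is less than $3(A+2)$. As $P'$ and $R'$ start at the same node, their heights in any layer differ by at most $(A+1)+(3A+5)\le10A$.

Thus $W^{A_j}$ $10A$-shadows the height sequence of $R$, measured from $u$. Being slow, it has at least $m$ $(100A)$-steps. By Lemma 5, this case has probability at most $(2/3)^m$.

Summing over the at most $V^2$ pairs $(u,v)$ proves (2). By induction,
$$\epsilon_N\le N(VA_N)^{2N}(2/3)^m=e^{-\Omega(n^\alpha)}.$$

*Words of length $n$.* Suppose the first $n$ letters of $W$ label a path. Then they are not slow, or $|W^{A_N}|>n$, or $W^{A_N}$ is slow and labels a path. The number of $(100A_{j-1})$-steps in $W^{A_j}$ is distributed as $|W^k|$. By (1) and a union bound over starting positions and scales, the total probability is at most
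$$2nNe^{-k^2/(2m)}+2^{-\lfloor n/(2A_N^2)\rfloor}+\epsilon_N.$$
The three terms are $e^{-\Omega(n^{\beta-\alpha})}$, $e^{-\Omega(n^{1-\beta N})}$ and $e^{-\Omega(n^\alpha)}$, respectively. ∎

**Proof of Theorem 3.** The Catalan formula gives $|D_n|\ge2^n/(n+1)^2$. After decreasing $\kappa$, Lemma 6 therefore also bounds the fraction of $D_n$ that labels a path.

*(a)* Take as nodes the time–state pairs $(t,q)$, with $t\le T$, that lie on a run of positive weight. Take the positive-weight moves between them as edges. All positive-weight run prefixes reaching a node have yields of the same height, because one fixed continuation makes each of them balanced. Assign that height to the node. This gives a height graph of width at most $N$ in which every $y$ with $\mathcal A_{\le T}(y)>0$ labels a path. Apply Lemma 6.

*(b)* For $v=(t,q)$ with $t\le T$, let $Z(v)$ be the total weight of continuations from $v$ that complete a run of duration at most $T$. Let $Z(v,h)$ be the part whose yield has height $-h$. Call $(v,h)$ **heavy** if $Z(v,h)>Z(v)/(s+1)$. Each $v$ belongs to at most $s$ heavy pairs.

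Give each heavy pair $(v,h)$ height $h$, and join pairs by the moves consistent with their heights. The result is a height graph of width at most $sN$. Let $E$ be its set of path labels.

A run **visits** $(v,h)$ if it reaches $v$ having emitted a word of height $h$. A run of duration at most $T$ with yield in $D_n\setminus E$ must visit a pair that is not heavy. Group these runs by their prefix $\xi$ up to the first such pair $(v_\xi,h_\xi)$. Their yields are balanced, so their total weight is at most
$$\sum_\xi\mathrm{wt}(\xi)\,Z(v_\xi,h_\xi)\le\frac1{s+1}\sum_\xi\mathrm{wt}(\xi)\,Z(v_\xi)\le\frac1{s+1}.$$
The last inequality holds because no $\xi$ is a prefix of another, so each run is counted at most once. The words in $E$ contribute at most $|E\cap D_n|/|D_n|\le e^{-n^\kappa}$ to the sum in (b), by Lemma 6 with width $sN$. ∎

### E.2 The Upper Bound

**Proof of Theorem 4.** We build a program on the states $\mathsf{wait}$, $\mathsf{flip}$, $\mathsf{go}$, and $\mathsf{pre}_j,\mathsf{post}_j$ for $1\le j\le d$. Its instruction sequence, one-hot encoded, serves as $\pi$.

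*Blocks.* Fix an even $n$ and let $k=\lceil n^{1/d}\rceil$. Let $S(h,h',\ell)$ be the set of words of length $\ell$ that lead from height $h$ to height $h'$ while staying in $[0,n]$. In particular, $D_n=S(0,0,n)$.

Whenever this set is nonempty and $1\le\ell\le\min(n,k^j)$, we define a finite instruction sequence $G_j(h,h',\ell)$. It takes a run from $\mathsf{go}$ back to $\mathsf{go}$ while emitting a word of the set. It leaves $\mathsf{wait}$ and all states with index greater than $j$ unchanged.

The block $G_0$ emits the single required symbol. For $j\ge1$, fix a decomposition $\ell=\ell_1+\dots+\ell_f$ with $f\le k$ and $1\le\ell_i\le k^{j-1}$. An **option** is a tuple $h=h_0,\dots,h_f=h'$ for which all sets $S(h_{i-1},h_i,\ell_i)$ are nonempty. Its ideal probability is
$$\lambda=\frac{\prod_i|S(h_{i-1},h_i,\ell_i)|}{|S(h,h',\ell)|}\ge2^{-n}.$$
These probabilities sum to 1, and there are at most $\min(2^n,(n+1)^k)$ options. The block proceeds as follows.

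1. Move from $\mathsf{go}$ to $\mathsf{pre}_j$.
2. For each option in turn, draw from $\mathsf{pre}_j$, execute the blocks $G_{j-1}(h_{i-1},h_i,\ell_i)$ in order, and move from $\mathsf{go}$ to $\mathsf{post}_j$.
3. Move from $\mathsf{post}_j$ to $\mathsf{go}$.

The last draw has probability 1. Every other draw has probability $\lfloor\lambda/\omega'\rfloor_{5n}$, where $\omega'$ is the probability of still being in $\mathsf{pre}_j$, conditional on entering the block. We have $\omega'\ge\lambda$ because earlier options received at most their ideal probabilities. A run that enters the block takes exactly one option. It idles in $\mathsf{pre}_j$ before that option and in $\mathsf{post}_j$ after it.

*Accuracy and length.* Each option but the last loses at most $2^{-5n}$, and the last gains at most $2^{-4n}$. Every option therefore has relative error at most $2^{-3n}$.

Each word of $D_n$ arises in $G_d(0,0,n)$ from a unique sequence of at most $dn$ options, and ideal probabilities would make the output uniform. Put $\eta=2^{-2n}$. For all $n$ beyond some $n_0\ge2$, each word thus has probability between $(1-\eta)/|D_n|$ and $(1+\eta)/|D_n|$.

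The maximal block lengths satisfy $L_0=1$ and
$$L_j\le2+(n+1)^k(5n+3+kL_{j-1}).$$
For fixed $d$, this gives $L_d=2^{O(n^{1/d}\log n)}$.

*The program.* Use $\nu$, $\omega$ and the list $(y_i)$ from the proof of Theorem 2, and maintain $\nu\le p_D$. Stage $n$ has two parts.

The first part is present only for even $n\ge n_0$. No word of length $n$ has been output yet, so $\omega\ge P_n$, where $P_n=p_D(D_n)\ge2^{-n-1}$. Draw from $\mathsf{wait}$ with probability $\lfloor(1-\eta)P_n/\omega\rfloor_{5n}$, execute $G_d(0,0,n)$, and stop if in $\mathsf{go}$.

The mass entering the block lies between $(1-2\eta)P_n$ and $(1-\eta)P_n$. Each $y\in D_n$ consequently receives at most $(1-\eta^2)p_D(y)$ and at least
$$(1-3\eta)\,p_D(y)\ge(1-2^{-n})\,p_D(y).$$

The second part is the top-up for $y_n$, with $p_D$ in place of $p_n$. It preserves $\nu\le p_D$ and outputs only a word of length at most $n$. As in the proof of Theorem 2, the top-ups make $\nu$ converge to $p_D$, so the program generates $p_D$ exactly.

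Stages $1,\dots,n$ together contain $2^{O(n^{1/d}\log n)}$ instructions, which gives the required $T_n$. ∎
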